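# Spurious Galerkin Controls of Polynomial Cost for Semilinear Wave Equations on the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study spectral Galerkin truncations of a semilinear wave equation on the cube, with Dirichlet conditions and a control acting on an arbitrary nonempty open set. In dimension at least two, let the nonlinearity be a polynomial of odd degree at least three that vanishes at zero. In dimension one, let it be a defocusing cubic. We prove that, for fixed $n$ and large $K$, one control with frequencies at most $K$ steers the truncations at $K,2K,\dots,2^nK$ exactly and independently between arbitrary bounded states, in any prescribed positive time. Its norm and the constants of its Newton–Kantorovich certificate are polynomial in $K$. The theorem includes transfers forbidden by finite speed of propagation, whose cost is exponential for the linear equation. For globally Lipschitz nonlinearities, we find the sharp scale at which Galerkin steering ceases to be reliable. Controls of physical norm $o(K)$ transfer to the wave equation, with errors tending to zero in $L^2\times H^{-1}$. If the nonlinearity is not affine and some interior ball is out of causal reach, every budget growing faster than $K$ produces convergence to an unreachable target.

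## 1. Introduction

Controllability of wave equations is governed by geometry. A localized control has no effect outside its domain of influence, and exact controllability of linear waves is tied to the Geometric Control Condition [2]. A discretization need not inherit these properties. Spurious high frequencies can make a controllable equation expensive to control numerically [16]. Conversely, numerical diffusion can make an uncontrollable linear problem appear controllable on coarse meshes [5].

Spectral Galerkin methods preserve the linear dispersion relation exactly, and they approximate linear controls under the Geometric Control Condition [8]. For semilinear waves, convergent least-squares constructions are available under growth and geometric hypotheses; see, for instance, [11].

Nguyen, Tran, and Tu [12] recently gave an a posteriori method for semilinear Galerkin systems. From a terminal defect, a right-inverse bound, and a Lipschitz bound for the endpoint derivative, they certify an exact Galerkin control near a computed one. They also test their controls, without retuning, in systems with two and four times as many modes. They leave the passage to the partial differential equation open.

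We ask how much such finite-dimensional evidence says about the equation. The existence of a Galerkin control says nothing, because the actuator-overlap matrix is invertible. By the spectral inequality [6], its inverse has norm at most $Ce^{CK}$, where $K$ is the cutoff frequency. Hence a single truncation can perform any bounded transfer at exponential cost. The information must lie in the size of the constants, or in the agreement between resolutions. For the linear equation, size does detect causality: a transfer that violates finite speed of propagation has exponential cost (Proposition 2.2).

Our main result, Theorem 6.1, shows that polynomial bounds and agreement between resolutions can both be spurious for nonlinear equations. We work on the cube, with an arbitrary open control region and an arbitrary positive time. The nonlinearity is any polynomial of odd degree at least three vanishing at zero if the dimension is at least two, and a defocusing cubic in dimension one. For fixed $n$ and large $K$, one control from the coarsest space, of norm at most $K^q$, steers the truncations at $K,2K,\dots,2^nK$ to independently prescribed bounded targets. All constants in the certificate of [12] are polynomial as well. In particular, these truncations can agree exactly on a transfer that the wave equation cannot perform. To our knowledge, no subexponential bound was previously known for such transfers, even for one truncation.

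Theorem 7.1 treats globally Lipschitz nonlinearities, including the tanh model of [12], with terminal errors tending to zero. Controls of physical norm $o(K)$ transfer to the equation in $L^2\times H^{-1}$. When some interior ball is out of causal reach, this scale is sharp for every non-affine nonlinearity.

Galerkin controllability was studied by Lions and Zuazua for the Navier–Stokes equations [10], and Lions suggested that more unstable systems should be cheaper to control [9]. Our proof generates new directions from the nonlinearity by the saturation method of Jurdjevic and Kupka [7] and Agrachev and Sarychev [1], in the short-time form of [3]. Related compositions of fast flows appear for bilinear waves in [13]. The difficulty here is quantitative. Each saturation step may multiply the exponent of the cost, so all modes must be generated in a number of nested steps independent of $K$.

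We achieve this by starting at the cutoff. Modes near the cutoff can be actuated throughout the domain at polynomial cost. The reason is that a spectrum bounded on one side gives analyticity in a half-plane, a principle familiar from Hegerfeldt's work on causality [4]. Nonlocal effects of sharp truncation have also been observed numerically in fluid equations [14]. In dimension at least two, a bounded number of multiplications takes these modes to all others. In dimension one, we use an exactly periodic discrete wave on the frequency lattice.

Section 2 fixes the setting and proves lower bounds. Sections 3–5 contain the estimate at the cutoff, the quantitative saturation rules, and the generation of all modes. Sections 6 and 7 prove the two theorems, and Section 8 discusses their scope.

## 2. Controlled wave equation and nested Galerkin systems

Let $\Omega=(0,\pi)^N$, let $\omega\subset\Omega$ be nonempty and open, and let $T>0$. A dilation of space and time converts $\Omega$ to the unit cube. With $\Box=\partial_{tt}-\Delta$, we consider

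$$
\Box u+g(u)+\mathbf 1_\omega f=0,\qquad u|_{\partial\Omega}=0. \tag{2.1}
$$

We write $\mathcal E=H_0^1(\Omega)\times L^2(\Omega)$. The norm of $L^2(\Omega)$ is $\|\cdot\|$, and that of $L^2((0,T)\times\Omega)$ is $\|\cdot\|_{L^2}$. When convenient, we extend functions oddly to $\mathbb T^N=(\mathbb R/2\pi\mathbb Z)^N$.

For $k\in\mathbb Z^N$, set

$$
s_k(x)=\sin(k_1x_1)\cdots\sin(k_Nx_N),\qquad V_\lambda=\operatorname{span}\{s_k:|k|\le\lambda\},
$$

where $|k|$ is the Euclidean norm. Let $\Pi_\lambda$ be the orthogonal projection onto $V_\lambda$. A control $c\in L^2(0,T;V_K)$ drives the system

$$
\Box u+\Pi_\lambda\big(g(u)+\mathbf 1_\omega c\big)=0,\qquad u(t)\in V_\lambda. \tag{2.2}
$$

For $\lambda=K$, this is the Galerkin system of [12] on the first eigenfunctions. For $\lambda>K$, it is the richer validator used there. As in [12], we call $\|c\|_{L^2}$ the modal norm and the smaller quantity $\|\mathbf 1_\omega c\|_{L^2}$ the physical norm.

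Fix an integer $n\ge0$, and put

$$
K_i=2^iK,\qquad \mathbf V=V_{K_0}\times\cdots\times V_{K_n},\qquad \mathbf X=\mathbf V\times\mathbf V.
$$

Let $\iota_i$ embed $V_{K_i}$ as the $i$th component of $\mathbf V$. For a function $f$, write $[f]=(\Pi_{K_i}f)_{i=0}^n$. Products, $g$, and the projection $\boldsymbol\Pi$ act componentwise. The $n+1$ truncations with a common control form the system

$$
\Box u+\boldsymbol\Pi g(u)+[\mathbf 1_\omega c]=0,\qquad Y=(u,u')\in\mathbf X. \tag{2.3}
$$

We use the norm $|Y|^2=\|u\|^2+\|u'\|^2$. The energy norm satisfies $|Y|\le\|Y\|_{\mathcal E}\le K_n|Y|$.

**Assumption 2.1.** The function $g$ is a real polynomial of odd degree $p\ge3$, with leading coefficient $\beta\ne0$ and $g(0)=0$. If $N=1$, then $g(u)=\alpha u+\beta u^3$ with $\alpha\in\mathbb R$ and $\beta>0$.

To discuss causality, we sometimes suppose that

$$
B(x_*,T+2r)\subset\Omega\setminus\omega\qquad\text{for some }x_*\text{ and }r>0. \tag{2.4}
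$$

The control in (2.1) then vanishes on the cone $\mathcal C=\{(t,x):0<t<T,\ |x-x_*|<T+r-t\}$.

**Proposition 2.2.** *Assume (2.4), and let $\Phi_T=(u_T^0,u_T^1)\in\mathcal E$ with $u_T^0\not\equiv0$ on $B(x_*,r)$. Suppose that $c_K$ steers (2.2), with $\lambda=K$, from $0$ to $\Pi_K\Phi_T$. There is $\kappa>0$ such that, for large $K$:*

*(a) if $g(u)=\alpha u$, then $\|\mathbf 1_\omega c_K\|_{L^2}\ge e^{\kappa K}$;*

*(b) if $g(u)=\beta u^3$, $\beta>0$, and $N\le3$, then $\|\mathbf 1_\omega c_K\|_{L^2}\ge\kappa K^{1/12}$.*

*Proof.* (a) Let $\zeta$ solve $\Box\zeta+\alpha\zeta=0$ with $\zeta(T)=0$ and $\zeta'(T)\in C_c^\infty(B(x_*,r))$, chosen so that $\langle u_T^0,\zeta'(T)\rangle\ne0$. Convolve its odd extension with the kernel of integral one proportional to

$$
\big((1+\cos x_1)\cdots(1+\cos x_N)\big)^{\lfloor K/\sqrt N\rfloor}.
$$

The result $\zeta_K$ is a solution with values in $V_K$, and it converges smoothly to $\zeta$. For $0\le t\le T$, the support of the extension has distance at least $r$ from $\omega$. Hence $\zeta_K$ is exponentially small on $(0,T)\times\omega$. The conclusion follows from

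$$
\langle u_T^0,\zeta_K'(T)\rangle=\int_0^T\langle\mathbf 1_\omega c_K,\zeta_K\rangle\,dt.
$$

(b) Suppose that $B=1+\|\mathbf 1_\omega c_K\|_{L^2}=o(K^{1/12})$ along a sequence. The energy identity gives $\|u(t)\|_{H^1}\le CB$. Let $z$ solve $\Box z=(I-\Pi_K)(\beta u^3+\mathbf 1_\omega c_K)$ with zero data. Then $\|z(t)\|_{H^1}\le CB^3$ and $\|z(t)\|\le CB^3/K$. Interpolation gives $\|z(t)\|_{L^4}\le CB^3K^{-1/4}\to0$.

In $\mathcal C$, we have $\Box(u-z)=-\beta u^3$. The Duhamel operator maps $L^{4/3}(\mathbb R^{1+3})$ to $L^4(\mathbb R^{1+3})$ [15]. Adding dummy variables gives the same estimate on bounded cones for $N\le2$. Thus, on $\mathcal C_s=\mathcal C\cap\{t<s\}$,

$$
\|u\|_{L^4(\mathcal C_s)}\le o(1)+C\|u\|_{L^4(\mathcal C_s)}^3.
$$

By continuity in $s$, we obtain $u\to0$ in $L^4(\mathcal C)$. Duhamel's formula then gives $u(T)\to0$ in distributions on $B(x_*,r)$, a contradiction. ∎

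## 3. Actuation at the spectral cutoff

A subset of $C_c^\infty(\omega;\mathbb C)$ is *bounded* if its elements are supported in one compact subset of $\omega$ and each derivative is uniformly bounded. We show that projections of wave packets supported in $\omega$ approximate modes near the cutoff on the whole cube.

**Proposition 3.1.** *There are a bounded set $\mathcal B\subset C_c^\infty(\omega;\mathbb C)$ and a set $\mathcal G\subset\mathbb S^{N-1}$ with the following properties. The set $\mathcal G$ is the complement of finitely many linear hyperplanes, including the coordinate hyperplanes. Fix a compact set $\Gamma\subset\mathcal G$ and $L>0$. Let $\lambda$ be large, and let $k\in\mathbb Z^N$ satisfy*

$$
\lambda-L\le|k|\le\lambda,\qquad k/|k|\in\Gamma. \tag{3.1}
$$

*For $1\le D\le\sqrt\lambda$, put*

$$
\mathcal K=\operatorname{conv}\big\{\operatorname{Re}(\zeta\chi e^{-\mathrm il\cdot x}):\ \zeta\in\mathbb C,\ |\zeta|\le1,\ \chi\in\mathcal B,\ l\in\mathbb Z^N,\ |l-k|\le D\big\}.
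$$

*Then, for every $A\ge1$ and every $m$,*

$$
\operatorname{dist}_{L^2(\Omega)}(s_k,A\,\Pi_\lambda\mathcal K)\le CA^{-\theta}+C_mD^{-m}. \tag{3.2}
$$

*The constants $\theta\in(0,1)$, $C$, and $C_m$ do not depend on $\lambda,k,A,D$.*

*Proof.* Choose $\overline B(x_0,2\delta)\subset\omega$ and $\psi\in C_c^\infty(B(x_0,\delta))$ with integral one. The coefficients $\psi_j=\int\psi e^{\mathrm ij\cdot x}dx$ decay rapidly, and $\psi_0=1$. Choose $J\ge1$ with $\sum_{|j|>J}|\psi_j|\le1/4$, and set

$$
\mathcal G=\{\sigma\in\mathbb S^{N-1}:\sigma\cdot j\ne0\text{ for all }j\in\mathbb Z^N,\ 0<|j|\le J\}.
$$

Using the wave propagator on $\mathbb T^N$, define

$$
\mathcal B=\big\{e^{\mathrm il\cdot x}\cos(t\sqrt{-\Delta})(\psi e^{-\mathrm il\cdot x}):\ l\in\mathbb Z^N,\ |t|\le\delta\big\}.
$$

By finite speed of propagation, these functions are supported in $\overline B(x_0,2\delta)$. Their Fourier coefficients are dominated by those of $\psi$. Hence $\mathcal B$ is bounded.

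Let $\Phi=\sum_{|l|\le\lambda}\Phi_le^{\mathrm il\cdot x}\in V_\lambda$ be real with $\|\Phi\|\le1$, so that $|\Phi_l|\le1$. Set $\mathcal O=\sup_{\phi\in\mathcal K}\langle\Phi,\phi\rangle$, and note that $0\le\mathcal O\le C$. For $|l-k|\le D$, consider the entire function

$$
\begin{aligned}
F_l(t)&=2e^{\mathrm i\lambda t}\int_{\mathbb T^N}\Phi\,\cos(t\sqrt{-\Delta})(\psi e^{-\mathrm il\cdot x})\,dx\\
&=\sum_j\psi_j\Phi_{l+j}\big(e^{\mathrm it(\lambda-|l+j|)}+e^{\mathrm it(\lambda+|l+j|)}\big).
\end{aligned}
$$

All its frequencies are nonnegative, so $|F_l|\le C$ in the closed upper half-plane. On $[-\delta,\delta]$, we have $|F_l|\le2\mathcal O$. For each $S>0$, the two-constants theorem therefore gives $\theta=\theta(S,\delta)\in(0,1)$ such that

$$
|F_l(t+\mathrm i)|\le C\mathcal O^\theta,\qquad -S\le t\le S.
$$

Put $y_l=e^{-(\lambda-|l|)}\Phi_l$, so that $|y_l|\le1$. Averaging $e^{-\mathrm it(\lambda-|l|)}F_l(t+\mathrm i)$ over $[-S,S]$, we obtain

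$$
\Big|y_l+\sum_{j\ne0}\psi_j\operatorname{sinc}\big(S(|l+j|-|l|)\big)y_{l+j}\Big|\le C\mathcal O^\theta+Ce^{-\lambda}, \tag{3.3}
$$

where $\operatorname{sinc}x=(\sin x)/x$.

For $0<|j|\le J$, we have $|l+j|-|l|=j\cdot k/|k|+O(\lambda^{-1/2})$. For large $\lambda$, this is bounded away from zero in terms of $\Gamma$. We can thus fix $S$ so that the absolute values of the coefficients in the sum in (3.3) total at most $1/2$. The terms with $|j|>\sqrt D$ contribute $O(D^{-m})$. Consequently,

$$
|y_l|\le C\mathcal O^\theta+C_mD^{-m}+\tfrac12\max_{|j|\le\sqrt D}|y_{l+j}|,\qquad |l-k|\le D.
$$

We iterate this inequality $\lfloor\sqrt D\rfloor$ times, starting from $l=k$. Since $|\langle\Phi,s_k\rangle|=\pi^N|\Phi_k|\le\pi^Ne^L|y_k|$, we arrive at

$$
|\langle\Phi,s_k\rangle|\le C\mathcal O^\theta+C_mD^{-m}.
$$

By convex separation, the distance in (3.2) equals the supremum of $\langle\Phi,s_k\rangle-A\mathcal O$ over these $\Phi$. Finally, $C\mathcal O^\theta-A\mathcal O\le C'A^{-\theta}$ by Young's inequality. ∎

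## 4. Maps realizable at polynomial cost

Throughout Sections 4–6, Assumption 2.1 holds and $K$ is large. We consider families of objects depending on $K$, and all estimates are uniform over each family. A quantity is *tempered* if it is $O(K^a)$ for some $a$, and *negligible* if it is $O(K^{-m})$ for every $m$.

The dimension of $\mathbf V$, the norm of $\Delta$ on $\mathbf V$, and the constant in $\|u\|_{L^\infty}\le CK^{N/2}\|u\|$ are tempered. Hence the uncontrolled vector field of (2.3) and its derivatives are tempered on balls of tempered radius. Since $g$ is a polynomial, we may allow complex states and controls. This will give derivative bounds through Cauchy's estimates.

**Definition 4.1.** Consider a family of real affine maps $F:\mathbf X\times\mathbb R^d\to\mathbf X$, with $d$ and all coefficients tempered. The family is *realizable* if, for every $m$, there is $q$ such that the following holds for large $K$. Each $F$ has a duration $t_F\le K^{-m}$ and a real affine map $\xi\mapsto c_\xi\in L^\infty(0,t_F;V_K)$ such that, for all complex $Y,\xi$ with $|Y|,|\xi|\le K^m$:

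1. the solution of (2.3) with initial state $Y$ and control $c_\xi$ exists on $[0,t_F]$;
2. the solution and the control are bounded by $K^q$;
3. the terminal state is within $K^{-m}$ of $F(Y,\xi)$.

The control does not depend on $Y$. By increasing $m$ and concatenating controls, we see that realizability is preserved by:

- tempered real affine substitutions in $\xi$, including freezing $\xi$;
- composition of a bounded number of maps;
- composition of a tempered number of translations.

A family is also realizable if, for each $m$, its coefficients are within $K^{-m}$ of those of some realizable family, which may depend on $m$.

We define kicks, shifts, and flights by

$$
\mathsf J_z(u,u')=(u,u'+z),\qquad \mathsf H_z(u,u')=(u+z,u'),\qquad \mathsf D_\tau(u,u')=(u+\tau u',u').
$$

A family of vectors $z\in\mathbf V$ is *cheap* if the maps $(Y,\xi)\mapsto\mathsf J_{\xi z}Y$, with scalar $\xi$, are realizable. Complex vectors are cheap if their real and imaginary parts are cheap. The rules above give:

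- **(L)** Linear combinations of a tempered number of vectors from a cheap family, with tempered coefficients, are cheap.
- **(A)** A family is cheap if, for each $m$, it lies within $K^{-m}$ of some cheap family.

A flight of given length is only an approximation to the uncontrolled evolution. The next lemma controls the resulting error. For $\tau\le1$, put $|Y|_\tau^2=\|u\|^2+\tau^2\|u'\|^2$.

**Lemma 4.2.** *Consider a family of affine maps as in Definition 4.1. Suppose that there is $a$ such that, for every large $b$ and $\tau=K^{-b}$, each $F$ has an approximation $F^\tau$ with these properties:*

1. *$F^\tau$ is a composition of at most $K^a$ factors, each equal to $\mathsf D_\tau$ or taken from a realizable family that may depend on $b$;*
2. *every composition $G$ of consecutive factors satisfies $|G(Y,\xi)|_\tau\le K^a(1+|Y|_\tau+|\xi|)$;*
3. *$|F^\tau(Y,\xi)-F(Y,\xi)|\le\tau K^a(1+|Y|+|\xi|)$.*

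*Then the family is realizable.*

*Proof.* Fix $m$, and set $B=1+K^a(1+2K^m)$. If $|Y|_\tau\le B$ and $b$ is large, a continuity argument shows that the uncontrolled solution satisfies $\|u\|\le3B$ and $\|u''\|\le K^C$ on $[0,\tau]$. Here $C$ does not depend on $b$. Its terminal state therefore differs from $\mathsf D_\tau Y$ by at most $2\tau^2K^C$ in $|\cdot|_\tau$.

Replace each flight by this evolution. Realize each other factor on $|Y|\le B/\tau$, $|\xi|\le K^m$, with duration at most $\tau$ and error at most $\tau^2$. By property 2, the linear parts of the maps $G$ have norm at most $K^a$ in $|\cdot|_\tau$. Inductively, the state after each factor is within $2\tau^2K^{C+2a}\le1$ of the ideal state in that norm, so all these estimates apply.

The terminal error relative to $F^\tau$ is at most $2\tau K^{C+2a}$ in $|\cdot|$. The duration is at most $\tau K^a$. We conclude by property 3, taking $b$ large. ∎

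**Lemma 4.3.**

*(a) The vectors $[\mathbf 1_\omega c]$, with $c\in V_K$ of tempered norm, are cheap.*

*(b) If $z$ is cheap, the shifts $\mathsf H_{\xi z}$ are realizable.*

*(c) If $z_1,\dots,z_p$ are cheap, so is $\boldsymbol\Pi(z_1\cdots z_p)$.*

*Proof.* Fix $m$, and write $(u^0,u^1)$ for the initial state. The exponent $C$ below does not depend on $b$.

(a) Apply the control $-\xi c/\tau$ for time $\tau=K^{-b}$. While $\|u-u^0\|\le1$, we have $u''=\xi[\mathbf 1_\omega c]/\tau+O(K^C)$. For large $b$, the condition $\|u-u^0\|\le1$ persists, and the kick is produced with error $O(\tau K^C)$.

(b) Apply Lemma 4.2 to $\mathsf J_{-\xi z/\tau}\mathsf D_\tau\mathsf J_{\xi z/\tau}=\mathsf H_{\xi z}\mathsf D_\tau$.

(c) By multilinearity, we may take the $z_j$ real. Since $p$ is odd, for each $\epsilon\in\{\pm1\}^p$ there is a real $\kappa_\epsilon$ with $-\beta\kappa_\epsilon^p=\epsilon_1\cdots\epsilon_p/(2^pp!)$. Polarization gives

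$$
\xi z_1\cdots z_p=-\beta\sum_\epsilon w_\epsilon^p,\qquad w_\epsilon=\kappa_\epsilon(\epsilon_1\xi z_1+\epsilon_2z_2+\dots+\epsilon_pz_p).
$$

Let $w=w_\epsilon$ and $A=K^b$. Shift by $Aw$, evolve without control for time $A^{-p}$, and shift by $-Aw$. By (b), we can realize the shifts with errors at most $A^{-1}$, by controls affine in $\xi$.

During the uncontrolled evolution, write $u=Aw+v$. While $\|v-u^0\|\le1$,

$$
v''=-\beta A^p\boldsymbol\Pi(w^p)+O(A^{p-1}K^C).
$$

Thus $v'=O(K^C)$, and the condition on $v$ persists for large $b$. The final state is $(u^0,u^1-\beta\boldsymbol\Pi(w^p))+O(K^C/A)$. We concatenate these $2^p$ operations and take $b$ large. ∎

## 5. Generation of all Galerkin modes

### 5.1. Wave packets in the control region

The control has frequencies at most $K$. We first use the nonlinearity inside $\omega$ to reach each cutoff $K_i$.

**Lemma 5.1.** *Let $\mathcal B\subset C_c^\infty(\omega;\mathbb C)$ be bounded, and let $0\le i\le n$. The vectors $[\chi e^{\mathrm il\cdot x}]$, with $\chi\in\mathcal B$, $l\in\mathbb R^N$, and $\big||l|-K_i\big|\le K^{3/4}$, are cheap.*

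*Proof.* Consider a packet $f=\chi e^{\mathrm i\eta\cdot x}$ with $|\eta|=O(K)$, and fix $\delta>0$. The Fourier transform of $\chi$ decays rapidly. Hence $f-\Pi_\lambda f$ is negligible if $|\eta|\le\lambda-\delta K$, and $\Pi_\lambda f$ is negligible if $|\eta|\ge\lambda+\delta K$. Both statements hold in the uniform norm.

We prove, by downward induction on $j\ge0$, that $[\chi e^{\mathrm ip^{-j}l\cdot x}]$ is cheap for every bounded $\mathcal B$. If $p^j>2^{n+2}$, this packet $f$ has $|\eta|\le K/2$. Since $\mathbf 1_\omega f=f$, the difference $[f]-[\mathbf 1_\omega\Pi_Kf]$ is negligible. Lemma 4.3(a) and (A) apply.

Suppose that the claim holds for some $j\ge1$, and put $\eta=p^{-j}l$. Choose $\widetilde\chi\in C_c^\infty(\omega)$ equal to one on the supports of all elements of $\mathcal B$. Set

$$
f_1=\chi e^{\mathrm i\eta\cdot x},\qquad f_2=\dots=f_p=\widetilde\chi e^{\mathrm i\eta\cdot x}.
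$$

Since $p$ is odd, $2^ip^{-j}$ is not a power of two. Thus $|\eta|$ is separated from every cutoff $\lambda\in\{K_0,\dots,K_n\}$ by a fixed multiple of $K$. For each such cutoff,

$$
\Pi_\lambda(\Pi_\lambda f_1\cdots\Pi_\lambda f_p)-\Pi_\lambda(f_1\cdots f_p)
$$

is negligible. Indeed, if $|\eta|<\lambda$, the inner projections have negligible effect. If $|\eta|>\lambda$, both terms are negligible. Lemma 4.3(c) and (A) prove the claim for $j-1$. ∎

We say that level $i$ has a *cheap edge* if, for every compact $\Gamma\subset\mathcal G$ and every $L$, the vectors $\iota_is_k$ satisfying (3.1) with $\lambda=K_i$ are cheap.

### 5.2. Dimension at least two

**Lemma 5.2.** *If $N\ge2$ and level $i$ has a cheap edge, then the unit ball of $\iota_iV_{K_i}$ is cheap.*

*Proof.* We write $\lambda=K_i$ and omit $\iota_i$. Products of sine modes contain several frequencies, and we first isolate one of them by means of a weight.

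In one variable, put $S_a=\sin ax$ and $C_a=\sin x\cos ax$. Then

$$
C_a=\tfrac12(S_{a+1}-S_{a-1}),\qquad \sin^2\!x\,S_a=\tfrac14(2S_a-S_{a+2}-S_{a-2}).
$$

Moreover,

$$
\begin{aligned}
\sin^2\!x&=C_a^2+(\sin^2\!x\,S_a)S_a,\\
\sin^2\!x\,S_{a+b+c}&=S_aC_bC_c+C_aS_bC_c+C_aC_bS_c-(\sin^2\!x\,S_a)S_bS_c.
\end{aligned}
$$

Let $\rho=\sin^2x_1\cdots\sin^2x_N$ and $Q=\{-2,\dots,2\}^N$. Given $k^1,k^2,k^3\in\mathbb Z^N$, put $U=\{k^1,k^2,k^3\}+Q$. Multiplying the last two identities over the coordinates, we express $\rho$ through products of two modes $s_l$, $l\in U$, and $\rho s_{k^1+k^2+k^3}$ through products of three. Hence $\rho^{(p-1)/2}s_{k^1+k^2+k^3}$ is a combination of products of $p$ such modes. The number of terms and their coefficients are bounded.

By Lemma 4.3(c), we obtain the following rule for each fixed integer $j\ge0$:

$$
\rho^js_l\in V_\lambda\text{ is cheap for all }l\in U
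\quad\Longrightarrow\quad
\Pi_\lambda\big(\rho^{pj+(p-1)/2}s_{k^1+k^2+k^3}\big)\text{ is cheap}. \tag{5.1}
$$

We next generate a ball of frequencies. A generic rotation of an equilateral triple gives $\sigma_1,\sigma_2,\sigma_3\in\mathcal G$ with sum zero. Let $\Gamma\subset\mathcal G$ be a compact neighborhood of these points. The sum map $(\mathbb S^{N-1})^3\to\mathbb R^N$ is a submersion at this triple, because $\sigma_1^\perp+\sigma_2^\perp=\mathbb R^N$. Thus there is a negative power $\eta$ of two such that every vector of norm at most $2\eta$ is a sum $\sigma_1'+\sigma_2'+\sigma_3'$ of points in a fixed compact subset of the interior of $\Gamma$.

Let $k\in\mathbb Z^N$ with $|k|\le\eta\lambda$, and put $\lambda'=\lambda-5\sqrt N$. Decompose $k/\lambda'$ in this way. Round $\lambda'\sigma_1'$ and $\lambda'\sigma_2'$ to nearest lattice points $k^1,k^2$, and set $k^3=k-k^1-k^2$. Every point of $U$ is within $3\sqrt N$ of one of $\lambda'\sigma_1',\lambda'\sigma_2',\lambda'\sigma_3'$. It therefore satisfies (3.1) with $L=8\sqrt N$. By (5.1), there is a fixed $j$ such that

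$$
\{\Pi_\lambda(\rho^js_k):|k|\le\eta\lambda\}\quad\text{is cheap}. \tag{5.2}
$$

If $\eta\le1/2$, the projection in (5.2) has no effect for large $K$. Each lattice point $k$ with $|k|\le2\eta\lambda$ is a sum of three lattice points within $\sqrt N$ of $k/3$. The corresponding set $U$ lies in the ball of radius $\eta\lambda$. Hence (5.1) gives (5.2) with $2\eta$ and a larger $j$. After a number of steps independent of $K$, we reach $\eta=1$.

It remains to remove the weight. For $\Phi\in V_\lambda$, we have $\|\Phi\|_{L^\infty}^2\le C\lambda^N\|\Phi\|^2$. At least half of the squared norm therefore lies at distance at least $\kappa\lambda^{-N}$ from $\partial\Omega$, for a fixed $\kappa>0$. It follows that

$$
\int_\Omega\rho^j\Phi^2\,dx\ge\kappa'\lambda^{-2jN^2}\|\Phi\|^2.
$$

Thus $\Phi\mapsto\Pi_\lambda(\rho^j\Phi)$ has a tempered inverse on $V_\lambda$. Rule (L) completes the proof. ∎

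### 5.3. Dimension one

When $N=1$, a bounded number of multiplications of edge modes cannot produce intermediate frequencies. We instead transport an edge mode along the frequency lattice. This is the only part of the construction that uses the sign of $\beta$.

**Lemma 5.3.** *If $N=1$ and level $i$ has a cheap edge, then the unit ball of $\iota_iV_{K_i}$ is cheap.*

*Proof.* Let $P=\lfloor K_i\rfloor$. Since $\mathcal G=\{\pm1\}$, the modes $s_P,s_{P-1},s_{P-2}$ are cheap in component $i$. For a real function $W$, define

$$
\mathsf T_Wv=\Pi_P(Wv),\qquad \mathsf S_W(u,u')=(u,u'-\iota_i\mathsf T_Wu_i).
$$

These shears satisfy $\mathsf S_W\mathsf S_{W'}=\mathsf S_{W+W'}$. We again omit $\iota_i$.

*Step 1: positive shears.* Let $w$ be real and cheap in component $i$, and put $A=K^b$. Shift by $Aw$ and evolve without control for time $A^{-2}$. Then shift by $-2Aw$, evolve for the same time, and shift by $Aw$. We realize the shifts with errors at most $A^{-1}$.

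Write $u=v\pm Aw$ on the two uncontrolled intervals. While $\|v-u^0\|\le1$,

$$
v''=\mp\beta A^3\boldsymbol\Pi(w^3)-3\beta A^2\boldsymbol\Pi(w^2v)+O(AK^C),
$$

with $C$ independent of $b$. Thus $v'=O(AK^C)$ and $v-u^0=O(K^C/A)$. The contributions of $w^3$ to the final velocity cancel, and the final state is

$$
\big(u^0,\ u^1-6\beta\boldsymbol\Pi(w^2u^0)\big)+O(K^C/A).
$$

Since $\beta>0$, rescaling $w$ shows that $\mathsf S_{tw^2}$ is realizable for tempered $t\ge0$.

*Step 2: negative shears.* Put $\mathsf R_W=\mathsf D_\tau\mathsf S_{W/\tau}$. In the variables $(u,\tau u')$, its action on an eigenspace of $\mathsf T_W$ with eigenvalue $\mu$ is

$$
\begin{pmatrix}1-\mu&1\\-\mu&1\end{pmatrix}. \tag{5.3}
$$

This matrix has determinant one and trace $2-\mu$.

Take $W=4s_k^2$ with $k\in\{P-2,P-1,P\}$. For $1\le j\le P$ and $P\ge5$,

$$
\mathsf T_Ws_j=2s_j+\Pi_Ps_{2k-j}.
$$

The second term is a partial reflection of the basis, with eigenvalues in $\{-1,0,1\}$. Hence $\mu\in\{1,2,3\}$, and (5.3) has order $6$, $4$, or $3$. Thus $\mathsf R_W^{12}=I$ on component $i$.

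For $0\le t\le1/\tau$, the composition

$$
\mathsf R_W^{11}\,\mathsf D_\tau\,\mathsf S_{(1/\tau-t)W}
$$

contains only flights and positive shears. It equals $\mathsf S_{-tW}$ on component $i$ and $\mathsf D_{12\tau}$ on the other components. Its factors are bounded in $|\cdot|_\tau$. By Lemma 4.2, the shears $\mathsf S_{-ts_k^2}$ are realizable for tempered $t\ge0$.

*Step 3: a periodic discrete wave.* From now on, let

$$
W=4\sin^2x=4s_{P-1}^2+2(s_P-s_{P-2})^2-2s_P^2-2s_{P-2}^2.
$$

By Steps 1 and 2, $\mathsf S_{W/\tau}$ is realizable whenever $\tau=K^{-b}$. We have $(2-\mathsf T_W)s_j=\Pi_P(s_{j+2}+s_{j-2})$, with $s_0=0$ and $s_{-1}=-s_1$. A complete set of eigenvectors is

$$
\sum_{\substack{1\le j\le P\\ j\equiv P'\ (\mathrm{mod}\ 2)}}\sin(j\varphi)s_j,\qquad \varphi=\frac{l\pi}{P'},\quad 0<l<\frac{P'}2,\quad P'\in\{P+1,P+2\},
$$

where $l$ is an integer. The corresponding values of $2-\mu$ are $2\cos2\varphi$.

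Therefore (5.3) has the distinct eigenvalues $e^{\pm2\mathrm i\varphi}$. With $M=(P+1)(P+2)$, we obtain $\mathsf R_W^M=I$ on component $i$. The Cayley–Hamilton identity and $|\sin2j\varphi|\le j|\sin2\varphi|$ show that $\mathsf R_W^j$ has norm at most $C(1+j)$ in $|\cdot|_\tau$. This bound also holds on the other components.

Let $k\in\{P-1,P\}$. In the variables $(u,\tau u')$, the $j$th iterate of $(0,s_k)$ is $(a_j,a_j-a_{j-1})$, where

$$
a_0=0,\qquad a_1=s_k,\qquad a_{j+1}=(2-\mathsf T_W)a_j-a_{j-1}.
$$

Since $\Pi_Ps_{k+2}=0$, induction gives $a_j=s_{k-2j+2}$ for $j\ge1$, as long as this index is positive.

For these $j$, consider

$$
\mathsf R_W^j\,\mathsf J_{\xi s_k}\,\mathsf R_W^{M-j}.
$$

In the original variables, it translates component $i$ by $\xi(\tau a_j,a_j-a_{j-1})$. It acts as $\mathsf D_{M\tau}$ on the other components. By Lemma 4.2, the differences $a_j-a_{j-1}$ form a cheap family. Their partial sums, for the two values of $k$, give all of $s_1,\dots,s_P$. We conclude by (L). ∎

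### 5.4. Independent actuation of the truncations

**Proposition 5.4.** *The unit ball of $\mathbf V$ is cheap.*

*Proof.* We argue downward from $i=n$. Suppose that the unit balls of all components above $i$ are cheap. Fix $\Gamma$, $L$, and $m$, and let $k$ satisfy (3.1) with $\lambda=K_i$. Apply Proposition 3.1 with $D=\sqrt\lambda$ and with $A$ a sufficiently large power of $K$. We obtain $\phi\in A\mathcal K$ such that

$$
\|\Pi_\lambda\phi-s_k\|\le K^{-m-1}.
$$

By Carathéodory's theorem in $\mathbf V$, the vector $[\phi]$ is a combination of a tempered number of projected packets. It is cheap by Lemma 5.1 and (L). Its components below $i$ are negligible, since their cutoffs are at most $\lambda/2$. Its components above $i$ are cheap by induction, and we subtract them.

The resulting cheap vector is within $K^{-m}$ of $\iota_is_k$. By (A), level $i$ has a cheap edge. Lemma 5.2 or Lemma 5.3 completes the induction. ∎

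## 6. The simultaneous steering theorem

Given real states $Y^0,Y^T\in\mathbf X$, let $Y_c$ solve (2.3) with $Y_c(0)=Y^0$. We define the endpoint map $\mathfrak F(c)=Y_c(T)-Y^T$ wherever the solution exists on $[0,T]$. Controls carry the modal norm, and terminal states carry the energy norm. No compatibility is required between the components of $Y^0$ or of $Y^T$.

**Theorem 6.1.** *Let $\omega\subset(0,\pi)^N$ be nonempty and open, let $n\ge0$, and let $g$ satisfy Assumption 2.1. There is $q=q(N,\omega,g,n)>0$ with the following property. For all $T,R>0$, there is $K_*$ such that, whenever $K\ge K_*$ and $\|Y^0\|_{\mathcal E},\|Y^T\|_{\mathcal E}\le R$:*

*(a) there is a real control $c_*\in L^2(0,T;V_K)$ with*

$$
\mathfrak F(c_*)=0,\qquad \|c_*\|_{L^2}\le K^q;
$$

*(b) on the ball $\|c-c_*\|_{L^2}<K^{-q}$, the map $\mathfrak F$ is defined and smooth, $\|D\mathfrak F\|,\|D^2\mathfrak F\|\le K^q$, and $D\mathfrak F(c)$ has a right inverse of norm at most $K^q$.*

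*Proof.* We use $|\cdot|$, since passing to the energy norm changes only the exponent. Constants depending on $T$ and $R$ are absorbed by taking $K$ large.

By Proposition 5.4 and Lemma 4.3(b), kicks and shifts along an orthonormal basis of $\mathbf V$ are realizable. Their composition realizes the translation $(Y,\Xi)\mapsto Y+\Xi$, with $\Xi\in\mathbf X$. Taking $m=1$ in Definition 4.1, we obtain controls $c_\Xi$ of duration $t_0\le1/K<T/2$, with terminal state

$$
Y+\Xi+e(Y,\Xi),\qquad |e(Y,\Xi)|\le1/K\quad\text{for complex }|Y|,|\Xi|\le K.
$$

The error $e$ is holomorphic and is real on real arguments. Cauchy's estimate gives $\|D_\Xi e\|\le1/4$ for $|Y|\le R$ and $|\Xi|\le2R+1$.

For real $Y,Y'$ of norm at most $R$, the map $\Xi\mapsto Y'-Y-e(Y,\Xi)$ is therefore a contraction of the real ball of radius $2R+1$. Its fixed point steers $Y$ exactly to $Y'$. We steer $Y^0$ to zero on $[0,t_0]$, remain at zero without control, and steer zero to $Y^T$ on $[T-t_0,T]$. This proves (a).

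Let $\mathcal U(t,s)$ be the propagator of the linearization along this trajectory. On each of the two active intervals, the solution depends holomorphically on its initial state and is tempered on a complex unit ball around that state. Cauchy's estimate bounds the derivative with respect to the initial state. On the middle interval, the linearized equation is $\Box v+g'(0)v=0$, whose propagator has norm at most $C_TK$. Hence $\mathcal U(t,0)$ is tempered on $[0,T]$.

The linearized equation has the form $v''+\mathsf A(t)v=0$ with $\mathsf A(t)$ real symmetric. Thus $\mathcal U(t,0)$ is symplectic, and its inverse has the same norm. It follows that all $\mathcal U(t,s)$ are tempered.

For a complex perturbation $h$ of $c_*$, put $d(t)=\sup_{s\le t}|Y_{c_*+h}(s)-Y_{c_*}(s)|$. Variation of constants gives, for some tempered $\Lambda\ge1$,

$$
d(t)\le\Lambda\big(\|h\|_{L^2}+d(t)^2\big)\qquad\text{while }d(t)\le1.
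$$

If $\|h\|_{L^2}<1/(8\Lambda^2)$, a continuity argument yields existence on $[0,T]$ and $d(T)\le2\Lambda\|h\|_{L^2}$. So $\mathfrak F$ is holomorphic and bounded by one on this ball. Its first two derivatives are tempered on the ball of half the radius.

Finally, let $H$ be the linear part of $\Xi\mapsto c_\Xi$, placed on the last active interval and extended by zero. Its norm is tempered, and

$$
\|D\mathfrak F(c_*)H-I\|=\|D_\Xi e\|\le1/4.
$$

On a smaller ball, still of inverse polynomial radius, we have $\|D\mathfrak F(c)H-I\|\le1/2$. There, $H(D\mathfrak F(c)H)^{-1}$ is a tempered right inverse. Increasing $q$ proves (b). ∎

The certificate in [12, Theorem 3.1] uses a defect bound $\varepsilon$, a right-inverse bound $\gamma$, and a Lipschitz constant $L$ for $D\mathfrak F$ on a ball of radius $\varrho$ about the candidate. Its conditions are

$$
h=2L\gamma^2\varepsilon<1,\qquad \frac{2\gamma\varepsilon}{1+\sqrt{1-h}}<\varrho. \tag{6.1}
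$$

**Corollary 6.2.** *Suppose that Assumption 2.1 and (2.4) hold. Let $\Phi_T=(u_T^0,u_T^1)\in\mathcal E$ with $u_T^0\not\equiv0$ on $B(x_*,r)$. For large $K$, one control $c_*\in L^2(0,T;V_K)$ of norm at most $K^q$ steers each system (2.2), with $\lambda=K,2K,\dots,2^nK$, from rest to $\Pi_\lambda\Phi_T$. Every candidate within $K^{-5q}$ of $c_*$ satisfies (6.1) at each of these resolutions, with*

$$
L=\gamma=K^q,\qquad \varepsilon=K^{-4q},\qquad \varrho=\tfrac12K^{-q}.
$$

*No bounded finite-energy solution of (2.1), with any control, joins rest to $\Phi_T$ in time $T$. Boundedness is unnecessary if $N\le2$ or $N=p=3$.*

*Proof.* Apply Theorem 6.1 to the projections of $\Phi_T$. Its bounds pass to each component of $\mathfrak F$, and they give (6.1) with $h=2K^{-q}$.

For a solution in the stated classes, $g(0)=0$ and the Sobolev inequality give $\|g(u)\|_{L^2(B)}\le C\|u\|_{H^1(B)}$ on the sections $B$ of $\mathcal C$. The local energy inequality then forces $u=0$ in $\mathcal C$, so $u(T)=0$ on $B(x_*,r)$. ∎

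Shallow tanh networks are dense in $L^2(0,T)$ [12, Lemma 6.2]. The candidate in Corollary 6.2 can therefore be taken to be a Neural–Spectral control.

## 7. The sharp threshold for Lipschitz nonlinearities

We now drop Assumption 2.1 and consider the single system (2.2) with $\lambda=K$, started from $\Pi_K\Phi_0$. We call $\Phi_T\in\mathcal E$ *Galerkin reachable with budget $(B_K)$* if there are controls with $\|\mathbf 1_\omega c_K\|_{L^2}\le B_K$ for large $K$ whose terminal states converge to $\Phi_T$ in $\mathcal E$. Let $\mathcal R(\Phi_0)$ be the closure in $L^2\times H^{-1}$ of the states reached by (2.1) at time $T$ with $L^2$ controls.

**Theorem 7.1.** *Let $N\ge1$, and let $g:\mathbb R\to\mathbb R$ be globally Lipschitz.*

*(a) If $\Phi_T$ is Galerkin reachable from $\Phi_0\in\mathcal E$ with $B_K=o(K)$, then the same controls drive (2.1) to states converging to $\Phi_T$ in $L^2\times H^{-1}$. In particular, $\Phi_T\in\mathcal R(\Phi_0)$.*

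*(b) If $g$ is not affine and (2.4) holds, there are $\Phi_0,\Phi_T\in\mathcal E$ such that $\Phi_T\notin\mathcal R(\Phi_0)$, but $\Phi_T$ is Galerkin reachable from $\Phi_0$ with every budget satisfying $B_K/K\to\infty$.*

*Proof.* (a) Grönwall's inequality in $L^2\times H^{-1}$ gives $\|u_K(t)\|\le C(1+B_K)$. The Galerkin solution satisfies (2.1) with residual $(I-\Pi_K)(g(u_K)+\mathbf 1_\omega c_K)$. Its norm in $L^1(0,T;H^{-1})$ is at most $C(1+B_K)/K\to0$. A second application of Grönwall's inequality proves (a).

(b) We create an oscillation at the cutoff that changes the effective nonlinearity throughout $\Omega$. Define

$$
G(y,b)=\frac1{(2\pi)^{N+1}}\int_{\mathbb T^{N+1}}g(y+b\cos\vartheta_0\sin\vartheta_1\cdots\sin\vartheta_N)\,d\vartheta.
$$

This function is Lipschitz, and $G(y,0)=g(y)$. Given $b\in C_c^\infty(0,T)$ and $\Phi_0\in\mathcal E$, let $v$ solve

$$
\Box v+G(v,b(t))=0,\qquad v|_{\partial\Omega}=0,\qquad (v,v')(0)=\Phi_0. \tag{7.1}
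$$

We first show that $(v,v')(T)$ is Galerkin reachable whenever $B_K/K\to\infty$.

*Step 1: the control.* Choose $D=D_K\to\infty$ with $D\le\sqrt K$ and $D^2K=o(B_K)$. Fix $\sigma\in\mathcal G$, and let $k$ be a lattice point nearest to $(K-\sqrt N)\sigma$. Every component of $k$ tends to infinity in absolute value. Proposition 3.1, with $A=D$, supplies $\phi_K\in C_c^\infty(\omega)$ such that

$$
\|\Pi_K\phi_K-s_k\|\to0,\qquad \|\phi_K\|\le CD,\qquad \|(\Delta+K^2)\phi_K\|\le CD^2K.
$$

The last bound follows by differentiating the packets that define $\mathcal K$.

For $\mu=(\mu_0,\dots,\mu_N)\in\mathbb Z^{N+1}$, put $\ell_\mu=(\mu_1k_1,\dots,\mu_Nk_N)$. We choose $\nu=\nu_K\in[K,K+D]$ so that

$$
\big||\mu_0|\nu-|\ell_\mu|\big|\to\infty\qquad\text{for every fixed }\mu\ne0. \tag{7.2}
$$

For $\mu_0=0$, this is automatic. For $\mu_0\ne0$ and $|\mu|\le\log D$, we exclude the values of $\nu$ for which the left side is below $\sqrt D$. Their total measure is $O(\sqrt D(\log D)^{N+1})=o(D)$, so a choice is possible.

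Set $f_K=-\Box(b(t)\cos(\nu t)\phi_K)$. It is supported in $\omega$ and has norm $O(D^2K)$. Let $c_K(t)\in V_K$ represent the orthogonal projection of $f_K(t)$ onto $V_K|_\omega$ in $L^2(\omega)$. Then $\Pi_K(\mathbf 1_\omega c_K)=\Pi_Kf_K$, and $\|\mathbf 1_\omega c_K\|_{L^2}\le B_K$ for large $K$. The Galerkin solution is $v_K+w_K$, where

$$
w_K=b(t)\cos(\nu t)\Pi_K\phi_K,\qquad \Box v_K+\Pi_Kg(v_K+w_K)=0.
$$

The function $w_K$ vanishes near $t=0$ and $t=T$.

*Step 2: convergence.* We claim that the Duhamel integral of

$$
E_K=g\big(v+b\cos(\nu t)s_k\big)-G(v,b)
$$

tends to zero in $C([0,T];\mathcal E)$. As a function of the phases $(\nu t,k_1x_1,\dots,k_Nx_N)$, this expression has mean zero and is Lipschitz, uniformly in $(t,x)$. Its Fejér sums converge uniformly. It is therefore enough to treat one term

$$
h(t,x)e^{\mathrm i(\mu_0\nu t+\ell_\mu\cdot x)},\qquad \mu\ne0,
$$

with $h$ bounded and independent of $K$.

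Extend $h$ by zero to $\mathbb T^N$. The Dirichlet solution is a signed sum of reflections of the periodic solution. Its energy norm is thus controlled by the $\ell^2$ norms, over $j\in\mathbb Z^N$, of

$$
\int_0^te^{\mathrm is(\mu_0\nu\pm|\ell_\mu+j|)}\,\widehat h(s,j)\,ds.
$$

By (7.2) and the Riemann–Lebesgue lemma, each entry tends to zero uniformly in $t$. The entries are dominated by the square-summable sequence $\int_0^T|\widehat h(s,j)|\,ds$. This proves the claim.

Since $g$ is Lipschitz,

$$
\Box(v_K-\Pi_Kv)=-\Pi_KE_K+O\big(\|v_K-\Pi_Kv\|\big)+o(1)
$$

in $L^2(\Omega)$, uniformly in time. Grönwall's inequality gives $(v_K,v_K')\to(v,v')$ in $C([0,T];\mathcal E)$.

*Step 3: an unreachable target.* There are $y_0,b_0$ with $G(y_0,b_0)\ne g(y_0)$. Otherwise every mollification of $g$ would satisfy the same averaging identity. Differentiating twice in $b$ at zero would then show that $g$ is affine.

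Let $y''+g(y)=0$ with $y(T)=y_0$ and $y'(T)=0$. Choose smooth compactly supported data $\Phi_0$ equal to $(y(0),y'(0))$ on $B(x_*,T+r)$. By finite speed of propagation, every controlled solution of (2.1) equals $y(t)$ in $\mathcal C$. Hence every state in $\mathcal R(\Phi_0)$ has displacement $y_0$ on $B(x_*,r)$.

In $\mathcal C$, the solution of (7.1) is the solution of $\widetilde y''+G(\widetilde y,b)=0$ with the same initial values as $y$. For $b=b_0\mathbf 1_{(T-\epsilon,T)}$ and small $\epsilon$,

$$
\widetilde y(T)-y_0=\tfrac12\epsilon^2\big(g(y_0)-G(y_0,b_0)\big)+o(\epsilon^2)\ne0.
$$

The inequality $\widetilde y(T)\ne y_0$ persists for a sufficiently close $L^1$ approximation $b\in C_c^\infty(0,T)$. We take $\Phi_T=(v,v')(T)$ for this $b$. ∎

## 8. Discussion and conclusion

For the linear equation, a transfer from rest that violates causality has exponential Galerkin cost. Under Assumption 2.1, the same transfer has polynomial cost, a certificate with polynomial constants, and zero terminal error in any fixed number of dyadic refinements. For $g(u)=\beta u^3$ with $\beta>0$ and $N\le3$, Proposition 2.2 and Theorem 6.1 place its cost between two positive powers of $K$.

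These results do not conflict with the theorems of [12], whose certificates concern the Galerkin system. Nor do they cast doubt on the controls computed there, whose reported norms remain moderate under refinement. They show that polynomial bounds for the endpoint map, together with agreement of finitely many dyadic resolutions, cannot by themselves establish a transfer for the equation. Further information is needed, such as a stronger bound on the control or a bound on the unresolved residual over the whole time interval.

We have not optimized $q$, and the construction gives a large exponent. Theorem 7.1 identifies the sharp scale in the Lipschitz case, but it concerns terminal errors tending to zero rather than exact steering. Theorem 6.1 does not cover the one-dimensional focusing cubic, since Lemma 5.3 needs oscillatory shears. It also does not cover tensor-product truncations in higher dimensions or domains other than the cube.

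## References

1. A. A. Agrachev and A. V. Sarychev, *Navier–Stokes equations: controllability by means of low modes forcing*, J. Math. Fluid Mech. 7 (2005), 108–152.
2. C. Bardos, G. Lebeau, and J. Rauch, *Sharp sufficient conditions for the observation, control, and stabilization of waves from the boundary*, SIAM J. Control Optim. 30 (1992), 1024–1065.
3. N. E. Glatt-Holtz, D. P. Herzog, and J. C. Mattingly, *Scaling and saturation in infinite-dimensional control problems with applications to stochastic partial differential equations*, Ann. PDE 4 (2018), article 16.
4. G. C. Hegerfeldt, *Remark on causality and particle localization*, Phys. Rev. D 10 (1974), 3320–3321.
5. D. Inoue and K. Sato, *Controllability allocation scores for linear infinite-dimensional systems*, arXiv:2610.28205.
6. D. Jerison and G. Lebeau, *Nodal sets of sums of eigenfunctions*, in Harmonic Analysis and Partial Differential Equations, University of Chicago Press, 1999, 223–239.
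7. V. Jurdjevic and I. Kupka, *Polynomial control systems*, Math. Ann. 272 (1985), 361–368.
8. G. Lebeau and M. Nodet, *Experimental study of the HUM control operator for linear waves*, arXiv:0904.3509.
9. J.-L. Lions, *On the controllability of distributed systems*, Proc. Natl. Acad. Sci. USA 94 (1997), 4828–4835.
10. J.-L. Lions and E. Zuazua, *Exact boundary controllability of Galerkin's approximations of Navier–Stokes equations*, Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4) 26 (1998), 605–621.
11. A. Münch and E. Trélat, *Constructive exact control of semilinear 1D wave equations by a least-squares approach*, arXiv:2011.08462.
12. T.-P. Nguyen, M.-B. Tran, and S. Tu, *Neural–Spectral and Newton–HUM methods for reconstructing controls of wave equations*, arXiv:2606.28029.
13. E. Pozzoli, *Small-time global approximate controllability of bilinear wave equations*, arXiv:2305.11794.
14. S. S. Ray, U. Frisch, S. Nazarenko, and T. Matsumoto, *Resonance phenomenon for the Galerkin-truncated Burgers and Euler equations*, Phys. Rev. E 84 (2011), 016301.
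15. R. S. Strichartz, *Restrictions of Fourier transforms to quadratic surfaces and decay of solutions of wave equations*, Duke Math. J. 44 (1977), 705–714.
16. E. Zuazua, *Propagation, observation, and control of waves approximated by finite difference methods*, SIAM Rev. 47 (2005), 197–243.
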